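# Tight bounds on approximate resilience and the complexity of agnostic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dachman-Soled, Feldman, Tan, Wan and Wimmer showed that approximate resilience governs the statistical query (SQ) complexity of agnostic learning, provided that the distribution is a product and the hard concept is a small junta. We give a characterization with no junta assumption. It holds for every permutation-closed class and every symmetric distribution on the hypercube.

We then determine the approximate resilience of monotone functions up to constant factors. Their least $\ell_1$ distance to a bounded $d$-resilient function is $\Theta(d/\sqrt n)$ for $\log n\le d\le\sqrt n$, and $1-\Theta(\sqrt n/d)$ for $\sqrt n\le d\le n/2048$. This yields matching bounds on the SQ complexity of agnostically learning monotone $k$-juntas for all $k\le n$. For $k=n$ and excess error $n^{-0.49}\le\epsilon\le0.49$, the complexity is $2^{\Theta(\sqrt n\log n/\epsilon)}$.

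The main new tool is an inequality: every Boolean function is within $\ell_1$ distance $16\,\mathrm{NS}_{1/d}[f]$ of a polynomial of degree $d$. It removes the factor $\log(1/\epsilon)$ from the degree bounds of Feldman, Kothari and Vondrák on the hypercube, and of Pesenti, Slot and Wiedmer in Gaussian space.

## 1 Introduction

An agnostic learner for a class $\mathcal C$ receives examples $(\mathbf x,\mathbf y)$, where $\mathbf x$ has a known distribution $D$ on $\{-1,1\}^n$ and nothing is assumed about the label [KSS94]. It has *excess error* $\epsilon$ if its hypothesis $h$ satisfies
$$\Pr[h(\mathbf x)\ne\mathbf y]\le\min_{c\in\mathcal C}\Pr[c(\mathbf x)\ne\mathbf y]+\epsilon .$$

The standard algorithm is polynomial $\ell_1$ regression [KKMS08]. Over the uniform distribution, regression of degree $d$ takes time $n^{O(d)}$ and has excess error about $\Delta_d(\mathcal C)/2$, where
$$\Delta_d(f)=\min_{\deg p\le d}\mathbf E|f-p|,\qquad \Delta_d(\mathcal C)=\max_{f\in\mathcal C}\Delta_d(f).$$

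Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFTWW15] studied the dual notion. A function is *$d$-resilient* if it is orthogonal to all polynomials of degree at most $d$. A Boolean $f$ is *$\alpha$-approximately $d$-resilient* if it is within $\ell_1$ distance $\alpha$ of a $d$-resilient function with values in $[-1,1]$. They showed that this is equivalent to $\Delta_d(f)\ge1-\alpha$. They then proved that approximately resilient juntas make SQ learning hard, and that some monotone functions are highly approximately resilient. We strengthen both theorems.

### 1.1 Resilience on slices and agnostic learning

Theorem 1.1 of [DFTWW15] gives an SQ lower bound of $n^{\Omega(d)}$ for a permutation-closed class that contains an approximately $d$-resilient $n^{1/3}$-junta. For $k$-juntas, its proof uses a design of size $(nd/e^2k^2)^d$, which gives nothing once $k\ge\sqrt{nd}$.

Neither the junta assumption nor the product assumption can simply be dropped. The parity of all $n$ variables is $(n-1)$-resilient, yet it forms a permutation-closed class by itself. Feldman and Kothari [FK15] found a symmetric distribution under which disjunctions have large $\ell_1$ degree but are easy to learn.

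Both examples disappear if the polynomial is allowed to depend on the Hamming weight. We show that this is the only correction needed.

The *slice* $X_w$ is the set of points with exactly $w$ coordinates equal to $1$. A distribution is *symmetric* if it is invariant under permutations of the coordinates. Let $\mathcal L_d$ be the space of functions that agree on each slice with some polynomial of degree at most $d$, and put
$$\Lambda^D_d(f)=\min_{p\in\mathcal L_d}\mathbf E_D|f-p|,\qquad\Lambda^D_d(\mathcal C)=\max_{f\in\mathcal C}\Lambda^D_d(f).$$
We omit $D$ when it is uniform. Clearly $\Lambda_d\le\Delta_d$.

**Theorem 1.1.** *Let $D$ be symmetric, let $\mathcal C$ be closed under permutations of the variables, and let $0\le d\le n/2-1$. Write $\Lambda=\Lambda_d^D(\mathcal C)$.*

*(a) For every $\eta>0$, an SQ algorithm of complexity $\mathrm{poly}(n,\binom nd,1/\eta)$ learns $\mathcal C$ over $D$ with excess error $\Lambda/2+\eta$.*

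*(b) If an algorithm achieves excess error $(\Lambda-\tau)/2$ with $q$ queries of tolerance $\tau$, then*
$$q+1\ \ge\ \frac{2\tau^2}{3(d+2)}\binom n{d+1}.$$

*(c) Suppose that $D$ is uniform and that $\mathcal C$ contains an $\alpha$-approximately $d$-resilient $k$-junta. Then excess error $(1-\alpha-\tau)/2$ requires $q+1\ge\frac23\tau^2(n/k)^{d+1}$.*

Parts (a) and (b) have the same threshold $\Lambda/2$, so $\ell_1$ regression on slices is optimal among SQ algorithms up to a polynomial. Part (c) extends the $n^{\Omega(d)}$ bound of [DFTWW15] to $k\le n^{1-\delta}$ for any fixed $\delta>0$.

### 1.2 Learning monotone functions and juntas

Let $\mathcal M_n$ be the class of monotone Boolean functions of $n$ variables. Let $\alpha(n,d)=1-\Delta_d(\mathcal M_n)$ be the least $\alpha$ for which one of them is $\alpha$-approximately $d$-resilient. Theorem 1.4 of [DFTWW15] says that $\alpha(n,d)=O(d\log n/\sqrt n)$. We find the exact order on both sides of $d=\sqrt n$.

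**Theorem 1.2.** *For all integers $n,d$ with $\log n\le d\le n/2048$,*
$$\alpha(n,d)=\Theta\!\left(\frac d{\sqrt n}\right)\ \text{ if } d\le\sqrt n,\qquad\quad 1-\alpha(n,d)=\Theta\!\left(\frac{\sqrt n}d\right)\ \text{ if } d\ge\sqrt n .$$

In particular, for $\alpha\ge C\log n/\sqrt n$ with $C$ a large constant, the degree of resilience improves from $\Omega(\alpha\sqrt n/\log n)$ to $\Omega(\alpha\sqrt n)$.

The hardest of the four bounds in Theorem 1.2 is $1-\alpha(n,d)=O(\sqrt n/d)$. It follows from a statement about all Boolean functions.

**Theorem 1.3.** *For every $f:\{-1,1\}^n\to\{-1,1\}$ and every $d\ge2$,*
$$\Delta_d(f)\ \le\ 16\,\mathrm{NS}_{1/d}[f]\ \le\ \frac{16\,\mathrm{Inf}[f]}{d}.$$

Noise sensitivity is well known to bound the *squared* $\ell_2$ error of the best polynomial. Theorem 1.3 gives the same bound for the $\ell_1$ error, with no square root and no logarithm. The proof also works in product spaces and in Gaussian space (Appendix A). It gives the following degrees for $\ell_1$ error $\epsilon$.

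| Class | Previous degree | This paper |
|---|---|---|
| Monotone functions | $O(\sqrt n\log(1/\epsilon)/\epsilon)$ [FKV20] | $O(\sqrt n/\epsilon)$ |
| Halfspaces on the hypercube | $O(\log(1/\epsilon)/\epsilon^2)$ [FKV20] | $O(1/\epsilon^2)$ |
| Gaussian surface area at most $\Gamma$ | $O(\Gamma^2\log(1/\epsilon)/\epsilon^2)$ [PSW26] | $O(\Gamma^2/\epsilon^2)$ |
| Degree-$k$ threshold functions, Gaussian | $O(k^2\log(1/\epsilon)/\epsilon^2)$ [PSW26] | $O(k^2/\epsilon^2)$ |

The first bound is tight by Theorem 1.2. The last matches the lower bound $\Omega(k^2/\epsilon^2)$ of [DKPZ21].

Together with the characterization, these results determine the complexity of learning monotone juntas.

**Corollary 1.4.** *There is a constant $C$ with the following property. Let $k\le n$ and $C/\sqrt k\le\epsilon\le\frac12-C\log k/\sqrt k$. The SQ complexity of agnostically learning monotone $k$-juntas over the uniform distribution with excess error $\epsilon$ is*
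$$\left(\frac nr\right)^{\Theta(r)},\qquad\text{where } r=\frac{(1-2\epsilon)\sqrt k}{\epsilon}.$$

For $\epsilon=\frac12-\alpha\ge\frac14$ this is $n^{\Theta(\alpha\sqrt k)}$. The lower bound in [DFTWW15] is $n^{\Omega(\alpha\sqrt k/\log k)}$, proved for $k\le\sqrt n$.

For $k=n$ and $n^{-0.49}\le\epsilon\le0.49$ the complexity is $2^{\Theta(\sqrt n\log n/\epsilon)}$. So the factor $\log n$ in the exponent of low-degree algorithms is necessary for agnostic SQ learning.

### 1.3 Related work

**Characterizations.** Diakonikolas, Kane, Pittas and Zarifis [DKPZ21] proved a Gaussian counterpart of [DFTWW15], again for concepts that depend on few directions. Feldman [Fel12] characterized agnostic SQ learning in general by a statistical dimension. Theorem 1.1 instead identifies an explicit optimal set of features.

Learning one slice at a time is due to Wimmer [Wim10] and to [FK15], and Theorem 1.1(a) is their approach in SQ form. Our lower bound uses the adversary of [BFJKMR94]. The orbit average in Lemma 2.1 is the $G$-alignment of Abbe and Boix-Adserà [AB22], who also evaluate it by representation theory. What is new in Section 2 is the pairing of this average with $\ell_1$ duality on slices, which makes the bounds meet.

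**Monotone functions.** Random monotone DNFs were used by Talagrand [Tal96] and by Blum, Burch and Langford [BBL98]. The proof in [DFTWW15] goes through the sample lower bound of [BBL98], and loses $\log n$ by counting monomials. We analyze the DNF directly. Deriving resilience from small low-degree weight by hypercontractivity follows [DFTWW15, HSSV22]. Relating correlation with majority to influence near the middle slices follows [BBL98, OW09].

The information-theoretic lower bound for learning $\mathcal M_n$ is $2^{\Omega(\sqrt n/\epsilon)}$ [BCOST15]. Agnostic learning in time $2^{\tilde O(\sqrt n/\epsilon)}$ is known [FKV20, LV23].

Two of our bounds are anticipated by remarks in [DFTWW15]: that resilience $\alpha\sqrt n$ is optimal, and that time $n^{O(\sqrt k/\epsilon)}$ suffices. Both remarks cite the Fourier concentration bound of [BT96] without a derivation. Applied directly, that bound gives only $\Delta_d(\mathcal M_n)\le(\sqrt n/d)^{1/2}$. This is vacuous for $d\le\sqrt n$, and it requires degree $\sqrt n/\epsilon^2$ for error $\epsilon$.

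**Approximation in $\ell_1$.** The closest results to Theorem 1.3 are [FKV20, Lemma 3.1] and its Gaussian version [PSW26]. They apply the noise operator once and then truncate, which costs a factor $\log(1/\epsilon)$ in the degree. We start from the same smoothing but truncate differently. For a single Gaussian halfspace, degree $O(1/\epsilon^2)$ was obtained by a one-dimensional argument in [DKN10]. Whether an optimal bound holds for all sets of bounded surface area is raised in [PSW26] and answered there up to the logarithm.

The choice of norm matters. The Jackson-type inequality in $L^p$ with the Laplacian on the right side fails for $p>2$, by duality from the counterexample of Heilman and Ivanisvili [HI26].

### 1.4 Preliminaries

Norms and inner products refer to the uniform distribution unless marked otherwise, and $\log$ has base $2$. *Bounded* means having values in $[-1,1]$. We write $f^{=j}$, $f^{\le j}$ and $f^{>j}$ for the parts of the Fourier expansion of the indicated degrees. We set $D_if(x)=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$, and $f^\pi(x)=f(\pi x)$ for a permutation $\pi$ of the coordinates.

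A *$\rho$-noisy copy* $\mathbf y$ of $x$ keeps each coordinate independently with probability $\rho$ and resamples it otherwise. The noise operator is $T_\rho f(x)=\mathbf E f(\mathbf y)=\sum_j\rho^jf^{=j}(x)$. For Boolean $f$,
$$\mathrm{NS}_\delta[f]=\tfrac12\big(1-\langle f,T_{1-2\delta}f\rangle\big),\qquad \mathrm{Inf}[f]=\sum_i\|D_if\|_2^2 .$$

We use several facts from [OD14]. First, $\mathrm{NS}_\delta[f]\le\delta\,\mathrm{Inf}[f]$. Monotone functions have $\mathrm{Inf}[f]\le\sqrt n$, and halfspaces have $\mathrm{NS}_\delta[f]=O(\sqrt\delta)$. By Theorem 9.22 there,
$$\|p\|_2\le e^d\|p\|_1\qquad\text{whenever }\deg p\le d.\tag{1}$$

For any subspace $V$ of functions on a finite probability space, linear programming duality gives
$$\min_{p\in V}\|f-p\|_1=\max\{\langle f,g\rangle:\ g\text{ bounded},\ g\perp V\}.\tag{2}$$

**Fact 1.5** (see [Dia88, Fil16]). *The real functions on $X_w$ form an orthogonal direct sum $\bigoplus_{j=0}^{\min(w,n-w)}V_j$ of pairwise inequivalent, absolutely irreducible representations of $S_n$, with $\dim V_j=\binom nj-\binom n{j-1}$. The polynomials of degree at most $d$ restrict to exactly $\bigoplus_{j\le d}V_j$.*

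**Learning background.** For bounded $g$, let $(D,g)$ denote the distribution of examples with $\mathbf x\sim D$, $\mathbf y\in\{-1,1\}$ and $\mathbf E[\mathbf y\mid\mathbf x]=g(\mathbf x)$. A Boolean hypothesis $h$ then has error $(1-\langle h,g\rangle_D)/2$.

A statistical query [Kea98] is a bounded function $\phi(x,y)$. It may be answered by any number within the tolerance of $\mathbf E\phi(\mathbf x,\mathbf y)$. A learner must succeed with probability $2/3$ for every $g$ and every valid way of answering. Its *complexity* is the larger of its number of queries and its inverse tolerance.

## 2 Characterization without the junta assumption

This section proves the lower bounds in Theorem 1.1. The algorithm for part (a) is in Appendix B. In place of a design, we use the whole orbit of a witness. Throughout, $\boldsymbol\pi$ is a uniformly random permutation.

**Lemma 2.1.** *Let $D$ and $\mathcal C$ be as in Theorem 1.1. Let $f\in\mathcal C$, and let $g$ be bounded with $\langle f,g\rangle_D\ge\gamma$. Suppose that $\mathbf E\langle g^{\boldsymbol\pi},\phi\rangle_D^2\le1/N$ for every bounded $\phi$. Then a learner with excess error $(\gamma-\tau)/2$ that makes $q$ queries of tolerance at least $\tau$ satisfies $q+1\ge\frac23\tau^2N$.*

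*Proof.* Write each query as $\phi_0(x)+y\phi_1(x)$; the function $\phi_1$ is bounded. Consider the oracle that answers $\mathbf E_D\phi_0$ whenever this is valid, and gives the exact expectation otherwise.

Fix the learner's coins and run it on $(D,0)$. The run produces at most $q$ functions $\phi_1$ and a hypothesis $h$. By Markov's inequality and a union bound, except with probability $(q+1)/(N\tau^2)$, each of these functions has inner product less than $\tau$ in absolute value with $g^{\boldsymbol\pi}$.

On that event the run on $(D,g^{\boldsymbol\pi})$ is identical, and $h$ has error greater than $(1-\tau)/2$. The concept $f^{\boldsymbol\pi}\in\mathcal C$ has error at most $(1-\gamma)/2$, so the learner fails. Averaging over the coins gives $2/3\le(q+1)/(N\tau^2)$. ∎

Call $g$ *$d$-slice-resilient* if on every slice it is orthogonal to all polynomials of degree at most $d$. Such a function is in particular $d$-resilient.

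**Lemma 2.2.** *Let $g$ be bounded and $d$-slice-resilient, with $d\le n/2-1$. For every symmetric $D$ and every real function $\phi$,*
$$\mathbf E\langle g^{\boldsymbol\pi},\phi\rangle_D^2\le\frac{d+2}{\binom n{d+1}}\,\mathbf E_D[\phi^2].$$

*Proof.* The distribution $D$ is a mixture of uniform distributions on slices. By convexity of the square, it suffices to treat one slice.

Let $g_j$ and $\phi_j$ be the components in $V_j$. Then $g_j=0$ for $j\le d$, and Schur's orthogonality relations give
$$\mathbf E\langle g^{\boldsymbol\pi},\phi\rangle_{X_w}^2=\sum_{j>d}\frac{\|g_j\|_2^2\,\|\phi_j\|_2^2}{\dim V_j}.$$
For $j\le n/2$,
$$\dim V_j=\binom nj\frac{n-2j+1}{n-j+1}\ge\frac1{j+1}\binom nj=\frac1{n+1}\binom{n+1}{j+1}.$$
The last expression is nondecreasing in $j$ on this range. So every denominator is at least $\binom n{d+1}/(d+2)$. Since $\|g_j\|_2\le1$, the lemma follows. ∎

**Lemma 2.3.** *Let $g:\{-1,1\}^k\to[-1,1]$, viewed also as a function of $n\ge k$ variables. Let $\phi$ be a bounded function on $\{-1,1\}^n$.*

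*(i) If $g$ is $d$-resilient, then $\mathbf E\langle g^{\boldsymbol\pi},\phi\rangle^2\le(k/n)^{d+1}$.*

*(ii) If $g$ is $d$-slice-resilient on $\{-1,1\}^k$ and $d\le k/2-1$, then $\mathbf E\langle g^{\boldsymbol\pi},\phi\rangle^2\le(d+2)/\binom n{d+1}$.*

*Proof.* Let $\mathbf K$ be the set of $k$ coordinates read by $g^{\boldsymbol\pi}$. Put $\phi_K=\sum_{S\subseteq K,\,|S|>d}\hat\phi(S)\chi_S$. By resilience, $\langle g^{\boldsymbol\pi},\phi\rangle=\langle g^{\boldsymbol\pi},\phi_{\mathbf K}\rangle$.

A fixed set of more than $d$ coordinates lies in $\mathbf K$ with probability at most $\binom k{d+1}/\binom n{d+1}$. Hence
$$\mathbf E\|\phi_{\mathbf K}\|_2^2\le\binom k{d+1}\Big/\binom n{d+1}\le(k/n)^{d+1},$$
and Cauchy–Schwarz gives (i).

For (ii), condition on $\mathbf K$. The order in which its coordinates are read is uniform. So Lemma 2.2 in dimension $k$ bounds the conditional expectation by $(d+2)\|\phi_{\mathbf K}\|_2^2/\binom k{d+1}$. Now average over $\mathbf K$. ∎

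*Proof of Theorem 1.1(b) and (c).* Choose $f\in\mathcal C$ with $\Lambda_d^D(f)=\Lambda$. Applying (2) on each slice gives a bounded $d$-slice-resilient $g$ with $\langle f,g\rangle_D=\Lambda$. Lemmas 2.1 and 2.2 prove (b).

For (c), take a resilient witness for the junta $f$ and average it over the irrelevant variables. The result is a bounded $d$-resilient $k$-junta $g$ with $\langle f,g\rangle\ge1-\alpha$. Apply Lemmas 2.1 and 2.3(i). ∎

## 3 The approximate resilience of monotone functions

Section 3.1 constructs highly resilient monotone functions. Sections 3.2 and 3.3 show that the construction is optimal for large and small $d$, respectively. Section 3.4 combines the bounds.

### 3.1 A monotone function with optimal approximate resilience

We bound $\Lambda_d$ rather than $\Delta_d$ from below, because this stronger statement is what Lemma 2.3(ii) needs.

**Proposition 3.1.** *For $1\le d\le n/2048$,*
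$$\Lambda_d(\mathcal M_n)\ge1-e^{-d}-\frac{2048\,d}{\sqrt n}\qquad\text{and}\qquad\Lambda_d(\mathcal M_n)=\Omega\big(\min\{1,\sqrt n/d\}\big).$$

*Proof.* Put $t=256d\le n/8$ and $w_0=\lfloor n/2\rfloor$. Let $\mathbf f$ be the monotone DNF that contains each term of width $t$ independently with probability $1-2^{-1/\binom{w_0}t}$. Here $1$ stands for true. For $x\in X_w$,
$$\Pr[\mathbf f(x)=-1]=e^{-\lambda_w},\qquad\text{where }\lambda_w=\ln2\cdot\binom wt\Big/\binom{w_0}t .$$
So $\mathbf f(x)$ has mean $\mu_w=1-2e^{-\lambda_w}$, and $\mu_{w_0}=0$.

Let $\Lambda_{d,w}(f)$ be the $\ell_1$ distance from $f$ to polynomials of degree at most $d$, under the uniform distribution on $X_w$. We claim that for every $w$,
$$\mathbf E\,\Lambda_{d,w}(\mathbf f)\ \ge\ 1-e^{-d}-\frac{8t\,|w-w_0|}n.\tag{3}$$
The right side is negative unless $n/4\le w\le3n/4$, so assume that $w$ is in this range.

*The mean.* For $j\ge n/4$ we have $\ln(\lambda_{j+1}/\lambda_j)=\ln\frac{j+1}{j+1-t}\le8t/n$. The function $a\mapsto1-2\exp(-e^a)$ has derivative between $0$ and $2/e<1$. Therefore
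$$|\mu_w|\le8t\,|w-w_0|/n.\tag{4}$$

*A hypercube inside the slice.* Let $\ell=\min(w,n-w)\ge n/4$. Define $\iota:\{-1,1\}^\ell\to X_w$ by
$$\iota(z)=(z_1,-z_1,\dots,z_\ell,-z_\ell,b,\dots,b),$$
where $b=-1$ if $w\le n/2$ and $b=1$ otherwise.

The point $\boldsymbol\pi\iota(\mathbf z)$ is uniform on $X_w$, and composition with $\pi\iota$ does not increase degree. Hence $\Lambda_{d,w}(f)\ge\mathbf E_{\boldsymbol\pi}\Delta_d(f^{\boldsymbol\pi}\circ\iota)$ for every $f$. The law of $\mathbf f$ is permutation invariant, so
$$\mathbf E\,\Lambda_{d,w}(\mathbf f)\ge\mathbf E\,\Delta_d(\mathbf F),\qquad\text{where }\mathbf F=\mathbf f\circ\iota .$$

*Low-degree weight.* Put $\mathbf H=\mathbf F-\mu_w$ and $\lambda=\lambda_w$. If $z$ and $z'$ differ in $h$ places, then $\iota(z)$ and $\iota(z')$ share $w-h$ ones. Set
$$\theta=\binom{w-h}t\Big/\binom wt\le(1-h/w)^t\le e^{-ht/n}.$$
Both $\mathbf F(z)$ and $\mathbf F(z')$ equal $-1$ with probability $e^{-2\lambda+\theta\lambda}$. By convexity in $\theta$,
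$$\mathbf E[\mathbf H(z)\mathbf H(z')]=4e^{-2\lambda}(e^{\theta\lambda}-1)\le4\theta e^{-\lambda}(1-e^{-\lambda})\le e^{-ht/n}.$$

If $z'$ is a $\frac12$-noisy copy of $z$, then $h$ is binomial with parameters $\ell$ and $\frac14$. Using $1-e^{-t/n}\ge t/(2n)$, we get
$$\mathbf E\langle\mathbf H,T_{1/2}\mathbf H\rangle\le\Big(1-\tfrac14(1-e^{-t/n})\Big)^\ell\le e^{-t/32}=e^{-8d}.$$
Since $\|\mathbf H^{\le d}\|_2^2\le2^d\langle\mathbf H,T_{1/2}\mathbf H\rangle$, it follows that $\mathbf E\|\mathbf H^{\le d}\|_2\le2^{d/2}e^{-4d}$.

*Distance to polynomials.* Let $\mathbf p$ attain $\Delta_d(\mathbf F)$. Comparison with the zero polynomial gives $\|\mathbf p\|_1\le2$, so $\|\mathbf p\|_2\le2e^d$ by (1). Because $|\mathbf H|\le1+|\mu_w|$,
$$(1+|\mu_w|)\,\Delta_d(\mathbf F)\ge\langle\mathbf F-\mathbf p,\mathbf H\rangle\ge\langle\mathbf F,\mathbf H\rangle-2e^d\|\mathbf H^{\le d}\|_2 .$$
We have $\mathbf E\langle\mathbf F,\mathbf H\rangle=1-\mu_w^2$ and $2e^d2^{d/2}e^{-4d}\le e^{-d}$. Thus $\mathbf E\,\Delta_d(\mathbf F)\ge1-|\mu_w|-e^{-d}$. Together with (4), this proves (3).

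*Averaging over slices.* We have $\Lambda_d(f)=\mathbf E\,\Lambda_{d,\mathbf w}(f)$ for $\mathbf w\sim\mathrm{Bin}(n,\frac12)$. Since $\mathbf E|\mathbf w-w_0|\le\sqrt n$, averaging (3) gives the first bound.

For the second bound, keep only the slices with $|w-w_0|\le\min\{\sqrt n,\,n/(16t)\}$. On each of them the right side of (3) is at least $\frac12-\frac1e$. Each has probability $\Omega(1/\sqrt n)$, and there are at least $\min\{\sqrt n,\,n/(16t)\}$ of them. ∎

### 3.2 Noise-stable functions are far from resilient: Proof of Theorem 1.3

Truncating a Fourier expansion controls the $\ell_2$ error, which naturally scales as the square root of the noise sensitivity. To recover the missing square root, we write $f$, up to a small error, as an integral of *products* of two functions that are both small in $\ell_2$. We truncate each factor separately, and Cauchy–Schwarz then multiplies the two square roots.

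One factor will be $1-(T_\rho f)^2$. The following lemma shows that it is smooth.

**Lemma 3.2.** *Let $\mathbf x$ be uniform, and let $\mathbf y,\mathbf z$ be $\rho$-noisy copies of $\mathbf x$ that are independent given $\mathbf x$. For a real function $H$, put $u(x)=\mathbf E[H(\mathbf y,\mathbf z)\mid\mathbf x=x]$. Then for every integer $m\ge0$,*
$$\|u^{>m}\|_2\le\rho^{(m+1)/2}\,\big(\mathbf E\,H(\mathbf y,\mathbf z)^2\big)^{1/2}.$$

*Proof.* Let $\mathbf J_i$ be the number of the two copies that keep coordinate $i$. The triples $(\mathbf x_i,\mathbf y_i,\mathbf z_i)$ are independent, and each can be generated as follows.

- With probability $\rho^2$ we have $\mathbf J_i=2$. All three entries equal one sample.
- With probability $2\rho(1-\rho)$ we have $\mathbf J_i=1$. Then $\mathbf y_i,\mathbf z_i$ are independent samples, and a fair coin selects one of them to be $\mathbf x_i$.
- With probability $(1-\rho)^2$ we have $\mathbf J_i=0$. The three entries are independent samples.

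Let $\mathbf W=(\mathbf J,\mathbf y,\mathbf z)$. Let $\mathbf x'$ be a second, conditionally independent draw of $\mathbf x$ given $\mathbf W$. Then $\mathbf x'_i$ is the same sample as $\mathbf x_i$ with probability $\rho^2+\rho(1-\rho)=\rho$, and is an independent sample otherwise. So $\mathbf x'$ is a $\rho$-noisy copy of $\mathbf x$. For every function $v$, this gives
$$\mathbf E\big[\mathbf E[v(\mathbf x)\mid\mathbf W]^2\big]=\mathbf E[v(\mathbf x)v(\mathbf x')]=\langle v,T_\rho v\rangle .$$

Take $v=u^{>m}$, so that $\langle v,T_\rho v\rangle\le\rho^{m+1}\|v\|_2^2$. By Cauchy–Schwarz,
$$\|v\|_2^2=\langle v,u\rangle=\mathbf E\big[\mathbf E[v(\mathbf x)\mid\mathbf W]\,H(\mathbf y,\mathbf z)\big]\le\rho^{(m+1)/2}\|v\|_2\,(\mathbf EH^2)^{1/2}.\qquad∎$$

For Boolean $f$ and $t\ge0$, write $f_t=T_{e^{-t}}f$ and
$$\nu(t)=1-\langle f,f_t\rangle=\sum_j(1-e^{-jt})\|f^{=j}\|_2^2 .$$
Since $f$ is Boolean and $f_t$ is bounded, $\nu(t)=\|f-f_t\|_1$. The function $\nu$ is concave with $\nu(0)=0$, so $\nu(t)/t$ is nonincreasing.

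**Theorem 3.3.** *For every Boolean $f$ and every $d\ge1$, we have $\Delta_d(f)\le4\nu(4/d)$.*

*Proof.* Put $s=4/d$ and $m=\lfloor d/2\rfloor$, so that $m+1\ge d/2$. Let $Q(a)=(3a-a^3)/2$ be the usual majority-of-three amplification polynomial. It fixes $\pm1$, and $Q'(a)=\frac32(1-a^2)$. Hence
$$\|f-Q(f_s)\|_1=\|Q(f)-Q(f_s)\|_1\le\tfrac32\nu(s).\tag{5}$$

Define
$$u_t=1-f_t^2,\qquad v_t=-\partial_tf_t=\sum_jje^{-jt}f^{=j}.$$
Then $\partial_tQ(f_t)=-\frac32u_tv_t$, and $f_t\to\mathbf Ef$ as $t\to\infty$. So
$$Q(f_s)=Q(\mathbf Ef)+\frac32\int_s^\infty u_tv_t\,dt.\tag{6}$$
Our approximating polynomial is
$$p=Q(\mathbf Ef)+\frac32\int_s^\infty u_t^{\le m}\,v_t^{\le m}\,dt .$$
It has degree at most $2m\le d$. Both integrals converge, because $\|u_t\|_2\le1$ and $\|v_t\|_2$ decays exponentially.

To bound $u_t$, apply Lemma 3.2 with $\rho=e^{-t}$ and $H(y,z)=1-f(y)f(z)$. The conditional expectation of $H$ is $u_t$. Also $H^2=2H$, so $\mathbf EH^2=2\nu(2t)\le4\nu(t)$. Jensen's inequality and the lemma give
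$$\|u_t\|_2\le2\sqrt{\nu(t)},\qquad\|u_t^{>m}\|_2\le2e^{-dt/4}\sqrt{\nu(t)}.\tag{7}$$

To bound $v_t$, use the inequality $a^2\le e^a-1$ for $a\ge0$. It gives $j^2e^{-2jt}\le t^{-2}e^{-jt}(1-e^{-jt})$. By Parseval's identity,
$$\|v_t\|_2\le\frac{\sqrt{\nu(t)}}t,\qquad\|v_t^{>m}\|_2\le e^{-dt/4}\frac{\sqrt{\nu(t)}}t.\tag{8}$$

Now $u_tv_t-u_t^{\le m}v_t^{\le m}=u_t^{>m}v_t+u_t^{\le m}v_t^{>m}$. For $t\ge s$, Cauchy–Schwarz with (7) and (8) yields
$$\|u_tv_t-u_t^{\le m}v_t^{\le m}\|_1\le4e^{-dt/4}\,\frac{\nu(t)}t\le4e^{-t/s}\,\frac{\nu(s)}s .$$
Integrating and using (6), we get $\|Q(f_s)-p\|_1\le\frac6e\nu(s)$. Adding (5) proves the theorem, since $\frac32+\frac6e<4$. ∎

*Proof of Theorem 1.3.* We have $\nu(t)=2\,\mathrm{NS}_{(1-e^{-t})/2}[f]$, and $\mathrm{NS}_\delta[f]$ is nondecreasing for $\delta\in[0,\frac12]$. For $d\ge2$ it follows that $\nu(4/d)\le2\nu(2/d)\le4\,\mathrm{NS}_{1/d}[f]$. Apply Theorem 3.3. ∎

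### 3.3 Monotone functions correlate with a smoothed majority

Theorem 1.3 says nothing about $\mathcal M_n$ when $d\le16\sqrt n$. In this range we separate $f$ from every resilient function by one bounded test function.

**Proposition 3.4.** *If $n\ge64$ and $d\ge\log n$, then $\alpha(n,d)\ge\min\big\{\frac18,\ \frac d{128\sqrt n}\big\}$.*

*Proof.* Let $f$ be monotone, and let $g$ be bounded and $d$-resilient with $\|f-g\|_1=\alpha\le\frac18$. Then
$$\|f^{\le d}\|_2^2\le\|f-g\|_2^2\le2\alpha\le\tfrac14,$$
so $\|f^{>d}\|_2\ge\sqrt3/2$.

Let $\psi(x)$ be $\sum_ix_i/(8\sqrt n)$ clipped to $[-1,1]$. It satisfies $\mathbf E\psi=0$, $\|\psi\|_2\le\frac18$ and $0\le D_i\psi\le1/(8\sqrt n)$. Put $\kappa=1-|\psi|$.

We first show that $f$ has large influence on the support of $\kappa$. Since $\|f-f\kappa\|_2\le\frac18$, we have $\|(f\kappa)^{>d}\|_2\ge0.74$. Monotonicity gives $D_if\in\{0,1\}$, and pointwise
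$$|D_i(f\kappa)|\le\kappa\,D_if+\frac1{8\sqrt n}.$$
By Minkowski's inequality,
$$0.74\sqrt{d+1}\le\Big(\sum_i\|D_i(f\kappa)\|_2^2\Big)^{1/2}\le\Big(\sum_i\mathbf E[\kappa^2D_if]\Big)^{1/2}+\frac18 .$$
Therefore $\sum_i\mathbf E[\kappa^2D_if]\ge d/3$.

Next, let $\kappa(x)>0$, and let $\mathbf y$ be a $\rho$-noisy copy of $x$ with $\rho\le\frac12$. The sum $\sum_{j\ne i}\mathbf y_j$ has mean at most $4.5\sqrt n$ in absolute value, and variance at most $n$. By Chebyshev's inequality, with probability at least $\frac34$ its absolute value is at most $6.5\sqrt n\le8\sqrt n-1$. In that case $D_i\psi(\mathbf y)=1/(8\sqrt n)$. So $T_\rho D_i\psi\ge3\kappa^2/(32\sqrt n)$ everywhere.

Expanding in the Fourier basis and using $\mathbf E\psi=0$, we obtain
$$\langle f,T_{1/2}\psi\rangle=\int_0^{1/2}\sum_i\langle D_if,T_\rho D_i\psi\rangle\,d\rho\ \ge\ \frac12\cdot\frac3{32\sqrt n}\cdot\frac d3=\frac d{64\sqrt n}.$$
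Resilience gives $|\langle g,T_{1/2}\psi\rangle|\le2^{-d-1}\|\psi\|_2\le1/(16n)$. Since $T_{1/2}\psi$ is bounded,
$$\alpha\ge\langle f-g,T_{1/2}\psi\rangle\ge\frac d{64\sqrt n}-\frac1{16n}\ge\frac d{128\sqrt n}.\qquad∎$$

### 3.4 Proofs of Theorem 1.2 and Corollary 1.4

*Proof of Theorem 1.2.* Write $\Delta=\Delta_d(\mathcal M_n)$ and $\Lambda=\Lambda_d(\mathcal M_n)$. We show that there is an absolute constant $A\ge1$ such that, for $\log n\le d\le n/2048$,
$$\frac d{256\sqrt n}\ \le\ \frac{1-\Delta}{\Delta}\ \le\ \frac{1-\Lambda}{\Lambda}\ \le\ \frac{Ad}{\sqrt n}.\tag{9}$$

For $d\le32\sqrt n$, the first inequality follows from Proposition 3.4. For larger $d$, it follows from Theorem 1.3, which gives $\Delta\le16\sqrt n/d\le\frac12$. The second inequality holds because $\Lambda\le\Delta$. For the third, Proposition 3.1 gives $1-\Lambda=O(\min\{1,d/\sqrt n\})$ and $\Lambda=\Omega(\min\{1,\sqrt n/d\})$.

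Since $\alpha(n,d)=1-\Delta$, the theorem follows from (9). ∎

*Proof of Corollary 1.4.* The hypotheses give $k\ge4C^2$ and $4C\log k\le r\le k/C$. Put $\sigma=r/(2\sqrt k)$. Then $2\epsilon=1/(1+\sigma)$ and $1/\sqrt k\le\sigma\le\sqrt k$.

Let $d^+=\lceil256r\rceil$ and $d^-=\lfloor r/(4A)\rfloor$. For large $C$, both lie in $[\log k,\,k/2048]$. Apply (9) in dimension $k$, and note that $\frac{\sigma}{2(1+\sigma)^2}\ge\frac1{8\sqrt k}$. This gives
$$\Delta_{d^+}(\mathcal M_k)\le\frac1{1+2\sigma}\le2\epsilon-\frac1{8\sqrt k},\qquad\Lambda_{d^-}(\mathcal M_k)\ge\frac1{1+\sigma/2}\ge2\epsilon+\frac1{8\sqrt k}.$$

*Upper bound.* Every monotone $k$-junta $f$ on $n$ variables has $\Lambda_{d^+}(f)\le\Delta_{d^+}(\mathcal M_k)$. Theorem 1.1(a) with $\eta=1/(16\sqrt k)$ gives excess error $\epsilon$ with complexity $\binom n{d^+}^{O(1)}=(n/r)^{O(r)}$.

*Lower bound.* By (2), there are $f\in\mathcal M_k$ and a bounded $d^-$-slice-resilient $g$ on $\{-1,1\}^k$ with $\langle f,g\rangle\ge2\epsilon+1/(8\sqrt k)$. By Lemma 2.3(ii), we may apply Lemma 2.1 with
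$$N=\frac1{d^-+2}\binom n{d^-+1}\ge\Big(\frac n{2(d^-+1)}\Big)^{d^-+1}\ge\Big(\frac nr\Big)^{d^-+1}=\Big(\frac nr\Big)^{\Omega(r)}.$$
For large $C$ we have $N\ge C^{\log k}\ge k^3$, so $\tau=N^{-1/3}$ is at most $1/(8\sqrt k)$. Hence a learner with excess error $\epsilon$ either uses a tolerance below $N^{-1/3}$ or makes at least $\frac23N^{1/3}-1$ queries. ∎

## 4 Conclusions

For permutation-closed classes and symmetric distributions, resilience on slices determines the SQ complexity of agnostic learning. For monotone functions, the tradeoff between distance and degree of resilience is now known up to constants for $\log n\le d\le n/2048$.

Two questions remain. Our extremal functions are random, and we do not know explicit monotone functions that are $o(1)$-approximately $n^{\Omega(1)}$-resilient. We also have not determined $\alpha(n,d)$ for $d<\log n$, where Proposition 3.1 gives the upper bound $O(\log n/\sqrt n)$.

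## A Extension to product and Gaussian distributions

On a finite product probability space, a function has degree at most $d$ if it is a sum of functions of at most $d$ coordinates. Here $f^{=j}$ denotes level $j$ of the Efron–Stein decomposition, and noisy copies are defined by resampling, as before.

In Gaussian space, degree is polynomial degree and $f^{=j}$ is the $j$-th Hermite level. A $\rho$-noisy copy of $x$ is $\rho x+\sqrt{1-\rho^2}\,\mathbf g$ for a standard Gaussian vector $\mathbf g$.

In both settings $T_\rho f=\sum_j\rho^jf^{=j}$, and the degree of a product is at most the sum of the degrees [OD14, Chapters 8 and 11].

**Theorem A.1.** *In either setting, every measurable $\{-1,1\}$-valued $f$ and every $d\ge1$ satisfy*
$$\Delta_d(f)\le8\Pr[f(\mathbf x)\ne f(\mathbf y)],$$
*where $\mathbf y$ is an $e^{-4/d}$-noisy copy of $\mathbf x$.*

*Proof.* The right side equals $4\nu(4/d)$. For finite product spaces, the proofs of Lemma 3.2 and Theorem 3.3 apply word for word.

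In Gaussian space, two steps need comment. In Lemma 3.2, take $\mathbf W=(\mathbf y,\mathbf z)$. Then $\mathbf E[\mathbf x\mid\mathbf W]=\frac\rho{1+\rho^2}(\mathbf y+\mathbf z)$. Consequently $\mathbf x$ and $\mathbf x'$ are jointly Gaussian with coordinatewise correlation $\rho'=2\rho^2/(1+\rho^2)\le\rho$. For $v=u^{>m}$ this gives
$$\mathbf E\big[\mathbf E[v(\mathbf x)\mid\mathbf W]^2\big]=\langle v,T_{\rho'}v\rangle\le\rho^{m+1}\|v\|_2^2,$$
and the lemma follows as before.

For (6), the map $t\mapsto f_t$ is continuously differentiable from $(0,\infty)$ into $L^2$, and it tends to $\mathbf Ef$. Since $|f_t|\le1$ and $Q''$ is bounded on $[-1,1]$, the map $t\mapsto Q(f_t)$ is continuously differentiable into $L^1$. So (6) holds in $L^1$, and the rest of the proof is unchanged. ∎

Suppose that $f^{-1}(1)$ has a boundary of Gaussian measure zero and Gaussian surface area $\Gamma$. By [KOS08, Corollary 14], a $\rho$-noisy copy changes the value of $f$ with probability at most $\sqrt{\pi(1-\rho)}\,\Gamma$. Since $1-e^{-4/d}\le4/d$, we obtain the following.

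**Corollary A.2.** *Every such $f$ satisfies $\Delta_d(f)\le16\sqrt\pi\,\Gamma/\sqrt d$.*

Threshold functions of degree $k$ have $\Gamma=O(k)$ [Kan11]. This gives the Gaussian rows of the table in Section 1.2.

## B Regression on slices: Proof of Theorem 1.1(a)

We implement the algorithm of [KKMS08], with the features of [FK15], by statistical queries. Assume $\eta\le1$. We obtain excess error $\Lambda/2+O(\eta)$, which suffices after rescaling $\eta$.

Ignore the slices of probability less than $\eta/(n+1)$; together they contribute at most $\eta$ to the error. On any other slice, a query to the conditional distribution can be simulated by shrinking the tolerance by the factor $\eta/(n+1)$. Fix such a slice, and take all norms and expectations conditional on it.

Let $V$ be the space of polynomials of degree at most $d$ on the slice. By Fact 1.5, its dimension $M$ is at most $\binom nd$. Let $b=(b_1,\dots,b_M)$ be an orthonormal basis. The function $\sum_ib_i^2$ does not depend on the choice of basis. It is therefore permutation invariant, and so equals $M$ everywhere. For $p\in V$ this gives $\|p\|_\infty\le\sqrt M\|p\|_2$. Combined with $\|p\|_2^2\le\|p\|_\infty\|p\|_1$, it gives $\|p\|_2\le\sqrt M\|p\|_1$.

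Consider the convex function $\Phi(a)=\mathbf E|a\cdot b(\mathbf x)-\mathbf y|$ on $\mathbb R^M$. Since $\Phi(0)=1$, a minimizer $a^*$ has $\|a^*\cdot b\|_1\le2$. Its Euclidean norm is therefore at most $R=2\sqrt M$.

The vector $\mathbf E[\mathrm{sign}(a\cdot b(\mathbf x)-\mathbf y)\,b(\mathbf x)]$ is a subgradient of $\Phi$ at $a$, and it has norm at most $1$ by Bessel's inequality. Each of its coordinates is $\sqrt M$ times the expectation of a bounded function. So $M$ queries of tolerance $\eta/(2RM)$ estimate it to within Euclidean distance $\eta/(2R)$.

Run $T$ steps of projected subgradient descent on the ball of radius $R$, starting at $0$ and using these estimates $G_1,\dots,G_T$. They have norm at most $2$, so the standard regret bound for the iterates $a_i$ is
$$\frac1T\sum_iG_i\cdot(a_i-a^*)\le\frac{2R}{\sqrt T}.$$
Replacing each estimate by the true subgradient changes each term by at most $\eta$. With $T=\lceil4R^2/\eta^2\rceil$, the average iterate $\bar a$ satisfies $\Phi(\bar a)\le\Phi(a^*)+2\eta$.

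For $\boldsymbol\theta$ uniform in $[-1,1]$, the hypothesis $\mathrm{sign}(\bar a\cdot b-\boldsymbol\theta)$ has expected error at most $\Phi(\bar a)/2$. Testing $O(1/\eta)$ evenly spaced thresholds with tolerance $\eta$ therefore finds a hypothesis of error at most $\Phi(a^*)/2+O(\eta)$.

Finally, for every $c\in\mathcal C$ the triangle inequality gives
$$\tfrac12\Phi(a^*)\le\Pr[c(\mathbf x)\ne\mathbf y]+\tfrac12\min_{p\in V}\|c-p\|_1 .$$
Averaging over the slices bounds the total error by $\Pr[c(\mathbf x)\ne\mathbf y]+\Lambda_d^D(c)/2+O(\eta)$. ∎
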